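# Learning in Time-Varying Team Zero-Sum Games: Continuous Values and PSPACE-Completeness against Adaptive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in a time-varying zero-sum game is measured against the value of the game. When the two sides are teams whose members randomize independently, the minimax theorem fails, and different Nash equilibria (NE) pay different amounts. We prove that an equilibrium payoff of a two-team zero-sum game can nevertheless be selected as a continuous function of the payoffs. With full feedback and shared randomness, this yields a learner whose cumulative payoff is within $\widetilde O(d^{1/4}\sqrt T)$, in expectation, of an equilibrium payoff of the cumulative game. Here $d$ is the number of action profiles, and the games may be chosen adaptively. General-sum games admit no sublinear bound. We then prove that, for two teams of two players and adaptive environments, a polynomial-time learner with sufficiently small inverse-polynomial average regret exists if and only if $\mathsf{BPP}=\mathsf{PSPACE}$. The hardness needs no stability assumption and holds when the payoff variation does not grow with $T$. Moreover, every continuous selection of equilibrium payoffs is $\mathsf{PSPACE}$-hard to approximate to inverse-polynomial accuracy.

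## 1 Introduction

The theory of learning in two-player zero-sum games rests on the value. All equilibria pay it, and it changes continuously with the payoffs. When the game varies over time, the value supplies two benchmarks. *NE regret* (Cardoso et al., 2019) compares the cumulative payoff with the value of the cumulative game. *Dynamic NE regret* (Zhang et al., 2022) compares it with the sum of the per-round values.

Anonymous (2026) showed that sublinear payoff variation $V_T$ suffices for vanishing average dynamic NE regret. They also derived a $\mathsf{PPAD}$-hardness statement for learners whose strategies move slowly, by a reduction from 2 vs. 2 team zero-sum games. They asked whether hardness extends beyond such learners, and whether richer classes of time-varying games separate information from computation.

Team games are the natural class in which to look, but they appear to have no benchmark. Their max-min and min-max values differ (Schulman & Vazirani, 2019), and their equilibria appear and disappear as the payoffs change. We therefore ask:

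> *Can learners keep up with an equilibrium payoff when a team zero-sum game varies over time, and how much computation does this take?*

### 1.1 Our results

We first show that a benchmark exists. Call a function of the payoffs a *value* if it is continuous and always equals the payoff of some Nash equilibrium.

**Theorem 1.1** (Informal; formal version in Theorem 3.1 and Lemma 3.2). *Two-team zero-sum games of every size have a value that can be approximated in polynomial space. Every value is 1-Lipschitz, and its gradient is almost everywhere a Nash equilibrium.*

Since NE regret can be measured against the nearest equilibrium payoff of the cumulative game, the next result does not depend on a choice of value.

**Theorem 1.2** (Informal; formal versions in Theorems 3.3 and 3.5). *With full feedback and shared randomness, expected NE regret $\widetilde O(d^{1/4}\sqrt T)$ is achievable in two-team zero-sum games against every adaptive environment. If two players' payoffs can be chosen independently of each other, an adaptive environment forces regret $\Omega(T)$.*

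Our main result determines the computational cost of this guarantee.

**Theorem 1.3** (Informal; formal versions in Theorem 4.3 and Corollary 4.4). *In 2 vs. 2 games with full feedback, a polynomial-time learner can achieve sufficiently small inverse-polynomial average NE regret against adaptive environments if and only if $\mathsf{BPP}=\mathsf{PSPACE}$. The hardness holds with $V_T$ independent of $T$. Every value is $\mathsf{PSPACE}$-hard to approximate to inverse-polynomial accuracy.*

Finding an approximate equilibrium of any single game in the sequence is in $\mathsf{PPAD}$. The additional difficulty comes from variation over time. The learner must choose an equilibrium payoff that can be continued through all future changes, and we show that this choice decides a quantified Boolean formula.

**Why team games?** In the two-player setting, the obstruction in Corollary 4.4 of Anonymous (2026) is already present without computational limits. Suppose a player's best action flips at $CT^{1-\delta}$ evenly spaced times. Small dynamic NE regret then forces path length $\Omega(CT^{1-\delta})$, which exceeds any fixed $O(T^{1-\delta})$ bound once $C$ is large. By contrast, the requirement in Theorem 1.3 can be met, and only computation stands in the way.

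### 1.2 Related work

Bernasconi et al. (2026) and Anagnostides et al. (2026) proved $\mathsf{PPAD}$-hardness for static 2 vs. 2 games. When one team is a single player, the other team's security level is an equilibrium payoff (von Stengel & Koller, 1997), and hence a value in our sense. It is $\mathsf{NP}$-hard to approximate (Borgs et al., 2010), but an $\mathsf{NP}$ oracle suffices. Thus the last claim of Theorem 1.3 needs two players on each team unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$. We know of no earlier continuous selection for general team sizes. Work on NE regret and related benchmarks (Cardoso et al., 2019; Zhang et al., 2022; Vyas & Bullins, 2026) concerns two-player problems.

Goldberg et al. (2013) proved that it is $\mathsf{PSPACE}$-complete to compute the equilibria chosen by particular homotopy methods in general-sum games. Our lower bound applies to every learner that meets a regret guarantee.

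Our existence proof adapts the saddle point theorem of Rabinowitz (1986), in the homological form used for graph selectors and spectral invariants (Chaperon, 1991; Viterbo, 1992). We handle the constraints with the saddle envelope (Attouch & Wets, 1983; Grimmer et al., 2023). The learner follows the perturbed leader (Kalai & Vempala, 2005; Abernethy et al., 2014). Our embedding uses generalized matching pennies (Daskalakis et al., 2009) and an opponent who enforces equalities, as in Hollender et al. (2025).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_{\max}$ for the largest absolute entry of a tensor. For a profile $\boldsymbol z$ of independent mixed strategies, $\mathbf A(\boldsymbol z)$ is the expected entry of $\mathbf A$.

**Team zero-sum games.** Fix finitely many players with finite action sets, divided into a maximizing team and a minimizing team. Let $d$ be the number of action profiles. A game is a tensor $\mathbf A\in\mathbb R^d$. Each maximizer receives $\mathbf A(\boldsymbol z)$, and each minimizer receives $-\mathbf A(\boldsymbol z)$. Let
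$$\mathcal E(\mathbf A):=\{\mathbf A(\boldsymbol z):\boldsymbol z\text{ is a Nash equilibrium of }\mathbf A\}.$$
Note that $\mathcal E(\lambda\mathbf A)=\lambda\mathcal E(\mathbf A)$ for $\lambda\ge0$.

**Definition 2.1.** A *value* is a continuous function $v:\mathbb R^d\to\mathbb R$ with $v(\mathbf A)\in\mathcal E(\mathbf A)$ for every $\mathbf A$.

**Time-varying games.** In round $t$, the learner chooses a profile $\boldsymbol z_t$ for all players, possibly at random. Simultaneously, the environment chooses $\mathbf A_t\in[-1,1]^d$. Both choices are then revealed. The environment is *adaptive*: $\mathbf A_t$ may depend on earlier rounds. Players who share a random seed can each run the learner and play their own component.

Put $\mathbf F_t:=\sum_{s\le t}\mathbf A_s$, $R_t:=\sum_{s\le t}\mathbf A_s(\boldsymbol z_s)$, and $V_T:=\sum_{t=2}^T\|\mathbf A_t-\mathbf A_{t-1}\|_{\max}^2$. Define
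$$\text{NE-Reg}_{[T]}:=\operatorname{dist}\big(R_T,\mathcal E(\mathbf F_T)\big),\qquad \text{DynNE-Reg}^v_{[T]}:=\Big|R_T-\sum_{t\le T}v(\mathbf A_t)\Big|.$$
With one player per team, these are the measures of Cardoso et al. (2019) and Zhang et al. (2022).

## 3 Information-Theoretic Bounds

### 3.1 Information-theoretic upper bound

**Theorem 3.1.** *For all team sizes and action sets, a value exists. It can be chosen so that, given a rational tensor $\mathbf A$ and an integer $b$, it is computable to within $2^{-b}$ in space polynomial in $b$ and the size of $\mathbf A$.*

*Proof sketch.* Equilibria are the critical points of an unconstrained saddle-shaped function. We take the lowest level at which a large sphere in the maximizers' directions bounds, modulo 2, inside the sublevel set. This level is critical and varies continuously. See Appendix A.1. □

We do not claim that the value is unique. However, continuity alone gives every value a rigid structure.

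**Lemma 3.2.** *Let $v$ be a value. There is a measurable choice of equilibria $\boldsymbol z(\mathbf F)$ with $\mathbf F(\boldsymbol z(\mathbf F))=v(\mathbf F)$ such that, for almost every $\mathbf F$,*
$$\langle\nabla v(\mathbf F),\mathbf A\rangle=\mathbf A(\boldsymbol z(\mathbf F))\quad\text{for all }\mathbf A.$$
*Moreover, $|v(\mathbf F+\mathbf A)-v(\mathbf F)|\le\|\mathbf A\|_{\max}$ for all $\mathbf F,\mathbf A$.*

The proof is in Appendix A.2. The lemma says that playing $\boldsymbol z(\mathbf F)$ earns the first-order change in the value, which suggests the following algorithm.

> **Algorithm 1**
>
> **Require:** Horizon $T$ and a value $v$.
>
> Set $\sigma\leftarrow\frac12\sqrt T\,\big(d/(2\log 2d)\big)^{1/4}$.
>
> **for** $t=1,\dots,T$ **do** draw a fresh $\boldsymbol\xi_t\sim\mathcal N(0,\mathbf I_d)$ and play $\boldsymbol z_t=\boldsymbol z(\mathbf F_{t-1}+\sigma\boldsymbol\xi_t)$.

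**Theorem 3.3.** *Against every adaptive environment, Algorithm 1 satisfies*
$$\mathbb E\,\text{NE-Reg}_{[T]}\le\mathbb E\,|R_T-v(\mathbf F_T)|\le3(2d\log 2d)^{1/4}\sqrt T.$$
*For rational payoffs, a randomized polynomial-space learner achieves the same bound plus $1$.*

*Proof sketch.* The expected payoffs telescope along the Gaussian smoothing of $v$, up to second-order errors. See Appendix A.3. □

The order $\sqrt T$ is optimal, since the problem contains prediction with two experts. A value also extends the full-feedback bound of Anonymous (2026) to teams.

**Corollary 3.4.** *For every value $v$, playing $\boldsymbol z_t=\boldsymbol z(\mathbf A_{t-1})$ for $t\ge2$ gives $\text{DynNE-Reg}^v_{[T]}\le2+2\sqrt{TV_T}$.*

*Proof.* The first round contributes at most 2. By Lemma 3.2, round $t\ge2$ contributes at most $2\|\mathbf A_t-\mathbf A_{t-1}\|_{\max}$. Apply Cauchy–Schwarz. □

### 3.2 Information-theoretic lower bound

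For a linear subspace $L\subseteq\mathbb R^k$, an *$L$-game* is a $k$-player game whose payoff vectors all lie in $L$. If $\dim L=1$, every payoff is a fixed multiple of one tensor, so Theorems 3.1 and 3.3 apply. They extend to no larger $L$.

**Theorem 3.5.** *Suppose that $\dim L\ge2$ and every player has at least two actions. Then, for some player, no continuous function on $L$-games selects an equilibrium payoff of that player. Measured in that player's payoff, every learner has NE regret $\Omega(T)$ against some adaptive environment with $V_T=O(1)$.*

*Proof sketch.* Along a line of coordination games, the equilibrium payoffs trace a Z-shaped curve. See Appendix A.4. □

## 4 NE-Reg Reduction and Computational Hardness

### 4.1 From quantified formulas to 2 vs. 2 games

Deciding a quantified CNF formula is $\mathsf{PSPACE}$-complete (Stockmeyer & Meyer, 1973). Append universally quantified bits that select a clause, and declare an assignment false exactly when they select a violated clause. After inserting dummy variables, the formula has the form
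$$\exists b_1\forall b_2\cdots\exists b_{n-1}\forall b_n:\ \varphi(b)=1,$$
where $\varphi^{-1}(0)$ is a disjoint union of at most $n$ explicitly given subcubes.

We replace each bit by a variable $s_i\in[0,1]$, owned by Max for odd $i$ and by Min for even $i$. A point $s$ is a *KKT point* of a polynomial $\Phi$ if, for all $s_i'\in[0,1]$, the quantity $\partial_i\Phi(s)(s_i'-s_i)$ is nonpositive for Max's variables and nonnegative for Min's. Let $\operatorname{Crit}(\Phi)$ be the set of values of $\Phi$ at its KKT points.

Set $\delta:=1/(2n)$. Let $D$ be the least integer with $\eta:=2^{1-D}\le\delta/10$, and put
$$\psi_0(s):=(1-s)^D,\qquad\psi_1(s):=s^D.$$
For a full assignment $a$, let $Q_a:=\varphi(a)$. For a prefix $a$ of length $i-1<n$, let
$$Q_a:=r_i+\sum_{b\in\{0,1\}}\psi_b(s_i)\,(Q_{ab}-r_i),\tag{1}$$
where $r_i=0$ for Max's variables and $r_i=1$ for Min's. Write $Q:=Q_\emptyset$.

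In words, the owner of $s_i$ flips $D$ coins of bias $s_i$. If they agree, they set the bit $b_i$. Otherwise the owner resigns. Then $Q$ is the probability that Max wins.

Every KKT value of $Q$ is within $\eta$ of 0 or 1, and both kinds can occur whatever the truth of the formula. Changing the polynomial over time tells them apart.

**The tracking game.** Starting from $Q$, a *mover* changes the current polynomial $\Phi$ along consecutive line segments. Each segment is traversed in finitely many steps. At the start and after each step, a *follower* announces a number $\rho$. The mover sees these numbers before choosing the next segment. The follower loses if two consecutive numbers differ by at least $\eta$, or if $\operatorname{dist}(\rho,\operatorname{Crit}(\Phi))>\eta$.

We need the polynomials to have short descriptions. A *factor* is a polynomial $\pi(s)=\alpha\psi_0(s)+\beta\psi_1(s)+\gamma+\kappa s$ with coefficients in $[-1,1]$ and $\pi([0,1])\subseteq[0,1]$. A *description of length $M$* lists numbers $c_j\in[-1,1]$ and the coefficients of factors $\pi_{ji}$. It represents
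$$\sum_{j=1}^Mc_j\prod_{i=1}^n\pi_{ji}(s_i).$$
Descriptions of a given length form a convex set.

**Proposition 4.1.** *Call the follower's first number wrong if it is below $1/2$ and the formula is true, or at least $1/2$ and the formula is false. After a wrong first number, the mover wins within $3n$ segments, whatever the step sizes. All endpoints of these segments have descriptions of length $M:=10n^2$, and one for $Q$ is computable in polynomial time.*

*Proof sketch.* Suppose that the formula is true and the follower starts near 0. At Max's variables, the mover removes all but a winning branch. At Min's variables, it separates the low KKT values of the two branches, so the follower must choose one. The follower thus plays Min's side of the formula and loses. At that point no KKT value remains near its number. See Appendix B.1. □

**Proposition 4.2.** *There are integers $N,Z=\mathsf{poly}(n)$ with $N\ge28n$, and a polynomial-time computable affine map from descriptions of length $2M$ to 2 vs. 2 games $\mathbf G$, with the following properties. Each player has $N$ actions, $\|\mathbf G\|_{\max}\le1/2$, and*
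$$Z\cdot\mathcal E(\mathbf G)\subseteq\operatorname{Crit}(\Phi),$$
*where $\Phi$ is the polynomial described.*

*Proof sketch.* One player on each team holds that team's variables. The second minimizer evaluates $\Phi$, and the second maximizer checks the evaluation. See Appendix B.2. □

### 4.2 From small regret to computational hardness

**Theorem 4.3.** *There is a constant $c$ such that the following are equivalent for 2 vs. 2 games with $N$ actions per player and rational payoffs.*

1. *For some polynomial $T=T(N)\ge N^c$, a randomized polynomial-time learner achieves $\mathbb E\,\text{NE-Reg}_{[T]}/T\le N^{-c}$ against every adaptive environment with $V_T\le N$.*
2. *The same holds against every adaptive environment, with no restriction on $V_T$.*
3. $\mathsf{BPP}=\mathsf{PSPACE}$.

*Proof sketch.* The cumulative payoff changes by at most 1 per round, so after rescaling it is a follower. The environment can move the cumulative game along the mover's segments. A learner with small regret must therefore reveal the truth of the formula during an initial phase in which the game is constant. See Appendix B.3. □

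**Corollary 4.4.** *For each $N$, let $v_N$ be any value for 2 vs. 2 games with $N$ actions per player. Approximating $v_N(\mathbf A)$ to within $N^{-c}$ for $\|\mathbf A\|_{\max}\le1$ is $\mathsf{PSPACE}$-hard. Unless $\mathsf{BPP}=\mathsf{PSPACE}$, no polynomial-time learner achieves $\mathbb E\,\text{DynNE-Reg}^{v_N}_{[T]}/T\le N^{-c}$ at a polynomial horizon, even when $V_T=0$.*

## 5 Conclusion

Two-team zero-sum games have continuous values, and this makes them learnable when the payoffs vary. From two players per team onward, every such value is $\mathsf{PSPACE}$-hard to approximate, and so is learning against adaptive environments, at inverse-polynomial accuracy.

Our reduction for NE regret uses the environment's adaptivity, and we do not know the complexity against oblivious environments. The complexity at constant accuracy, the optimal dependence on $d$, and the rates under vector feedback also remain open.

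## A Omitted Proofs of Section 3

### A.1 Proof of Theorem 3.1

It suffices to define $v$ for $\|\mathbf A\|_{\max}\le1$. The positively homogeneous extension of its restriction to the unit sphere is then a value.

Describe each mixed strategy by the probabilities of all actions but one. The teams' strategy sets become polytopes $X\subseteq[0,1]^p$ for the minimizers and $Y\subseteq[0,1]^q$ for the maximizers. Both contain the origin. If $q=0$, the smallest entry of $\mathbf A$ is a value, so assume $q\ge1$.

**The envelope.** The second partial derivatives of $\mathbf A(x,y)$ on $X\times Y$ are bounded by 4. Put $\Lambda:=4(p+q)+2$. For $(u,w)\in\mathbb R^p\times\mathbb R^q$, define
$$S(u,w):=\min_{x\in X}\max_{y\in Y}\Big\{\mathbf A(x,y)+\tfrac\Lambda2\|x-u\|_2^2-\tfrac\Lambda2\|y-w\|_2^2\Big\}.$$
The expression in braces is strongly convex in $x$ and strongly concave in $y$. Its saddle point $(x,y)$ is therefore unique and Lipschitz in $(u,w)$, and the envelope theorem gives
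$$\nabla S(u,w)=\Lambda\,(u-x,\ y-w).\tag{2}$$
At a critical point of $S$ we have $(u,w)=(x,y)$. The saddle conditions then reduce to the first-order conditions of $\mathbf A$. By multilinearity, $(x,y)$ is a Nash equilibrium. Hence every critical value of $S$ belongs to $\mathcal E(\mathbf A)$.

Taking $y=0$ and $x=0$, respectively, gives
$$S(u,0)\ge-1,\qquad S(u,w)\le1+\tfrac\Lambda2\big(\|u\|_2^2-\operatorname{dist}(w,Y)^2\big).\tag{3}$$
With $r:=p+3$, it follows that
$$S(u,w)\le-3\quad\text{if }u\in[0,1]^p\text{ and }\|w\|_\infty=r.\tag{4}$$

**The selection.** Let $\Sigma:=\{0\}\times\partial[-r,r]^q$, and define
$$v(\mathbf A):=\inf\big\{a\ge-2:\ [\Sigma]=0\text{ in }\widetilde H_{q-1}(\{S\le a\};\mathbb F_2)\big\}.$$
By (3), the cube $\{0\}\times[-r,r]^q$ lies in $\{S\le1\}$, so $v\le1$. For $a<-1$, the set $\{S\le a\}$ avoids $w=0$, and $\Sigma$ projects to a nonzero class in $\mathbb R^q\setminus\{0\}$. So $v\ge-1$.

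Changing $\mathbf A$ by $\epsilon$ in the maximum norm changes $S$ by at most $\epsilon$ everywhere, and hence changes $v$ by at most $\epsilon$. Thus $v$ is continuous.

Suppose that $v$ is not a critical value of $S$. By (2), $\|\nabla S\|_2\ge\Lambda\operatorname{dist}((u,w),X\times Y)$. Compactness then gives $\epsilon\in(0,1)$ such that $\|\nabla S\|_2\ge\epsilon$ wherever $|S-v|\le\epsilon$. The flow of the Lipschitz field $-\nabla S$ maps $\{S\le v+\epsilon\}$ into $\{S\le v-\epsilon\}$ in time $2/\epsilon$. It moves $\Sigma$ by a homotopy inside $\{S\le-3\}$. Therefore $\Sigma$ bounds in $\{S\le v-\epsilon\}$, a contradiction. We conclude that $v(\mathbf A)\in\mathcal E(\mathbf A)$.

**Polynomial space.** Let $\mathcal B:=[0,1]^p\times[-r,r]^q$. Clipping $u$ to $[0,1]^p$ does not increase $S$. Clipping $w$ afterwards either changes nothing or gives a point covered by (4). So, for $a\ge-2$, the cycle $\Sigma$ bounds in $\{S\le a\}$ if and only if it bounds in $\{S\le a\}\cap\mathcal B$.

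Fix $\epsilon=2^{-b-2}$. The function $S$ has a polynomial Lipschitz constant on $\mathcal B$, and grid search approximates it in polynomial space. Subdivide $\mathcal B$ into exponentially small cubes. Let $K_a$ be the union of the closed cubes whose computed central value is at most $a$. With sufficient precision,
$$\{S\le a-\epsilon\}\cap\mathcal B\subseteq K_a\subseteq\{S\le a+\epsilon\}.$$
Thus, for $a\ge-3/2$, the cycle $\Sigma$ bounds in $K_a$ when $a>v+\epsilon$, and does not when $a<v-\epsilon$.

Whether it bounds is the solvability of an exponentially large linear system over $\mathbb F_2$, whose entries are computable in polynomial space. Solvability can be decided in space polylogarithmic in the size of the system (Mulmuley, 1987; Borodin, 1977). Searching over multiples of $\epsilon$ completes the proof. □

### A.2 Proof of Lemma 3.2

We use $C^1$ cell decomposition and definable choice for semialgebraic sets (van den Dries, 1998).

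At an equilibrium of $\mathbf F$, each player is indifferent among the actions in their support. So the derivative of $\boldsymbol z\mapsto\mathbf F(\boldsymbol z)$ vanishes in all directions that preserve the supports. The equilibrium set is a finite union of connected $C^1$ cells with constant supports, and $\mathbf F(\cdot)$ is constant on each. Hence $\mathcal E(\mathbf F)$ is finite.

The set $\{(\mathbf F,r):r\in\mathcal E(\mathbf F)\}$ is thus semialgebraic with finite fibers. Partition $\mathbb R^d$ into finitely many connected cells, over each of which this set is a finite disjoint union of continuous semialgebraic graphs. By continuity, $v$ follows a single graph over each cell. So $v$ is semialgebraic.

Choose a semialgebraic equilibrium $\boldsymbol z(\mathbf F)$ with payoff $v(\mathbf F)$. Outside a semialgebraic set of lower dimension, this choice is locally $C^1$ with constant supports. Differentiate $v(\mathbf F)=\mathbf F(\boldsymbol z(\mathbf F))$ in direction $\mathbf A$. The term containing the derivative of $\boldsymbol z$ vanishes by indifference, which leaves $\mathbf A(\boldsymbol z(\mathbf F))$.

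Almost every line parallel to $\mathbf A$ meets the exceptional set in finitely many points. Integrating along such lines gives the Lipschitz bound for almost every $\mathbf F$. Continuity gives it for all $\mathbf F$. □

### A.3 Proof of Theorem 3.3

Let $v_\sigma(\mathbf F):=\mathbb E\,v(\mathbf F+\sigma\boldsymbol\xi)$. By Lemma 3.2,
$$|v_\sigma-v|\le\sigma\sqrt{2\log 2d},\qquad\langle\nabla v_\sigma(\mathbf F),\mathbf A\rangle=\mathbb E\,\mathbf A(\boldsymbol z(\mathbf F+\sigma\boldsymbol\xi)).$$
Let $\|\mathbf A\|_{\max}\le1$ and $\theta\in[0,1]$. By Pinsker's inequality, the laws of $\mathbf F+\sigma\boldsymbol\xi$ and $\mathbf F+\theta\mathbf A+\sigma\boldsymbol\xi$ are within $\theta\sqrt d/(2\sigma)$ in total variation. So the directional derivative above changes by at most $\theta\sqrt d/\sigma$. Integrating over $\theta$ gives
$$\big|v_\sigma(\mathbf F_t)-v_\sigma(\mathbf F_{t-1})-\langle\nabla v_\sigma(\mathbf F_{t-1}),\mathbf A_t\rangle\big|\le\frac{\sqrt d}{2\sigma}.$$

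The vector $\boldsymbol\xi_t$ is independent of the past and of $\mathbf A_t$. Hence $\mathbf A_t(\boldsymbol z_t)-\langle\nabla v_\sigma(\mathbf F_{t-1}),\mathbf A_t\rangle$ is a martingale difference with variance at most 1. Summing and using $v(\mathbf 0)=0$, we obtain
$$\mathbb E|R_T-v(\mathbf F_T)|\le2\sigma\sqrt{2\log 2d}+\frac{T\sqrt d}{2\sigma}+\sqrt T.$$
Substituting $\sigma$ gives the stated bound.

For the last claim, use the value from Theorem 3.1. The vector
$$\nabla v_\sigma(\mathbf F_{t-1})=\sigma^{-1}\mathbb E[v(\mathbf F_{t-1}+\sigma\boldsymbol\xi)\,\boldsymbol\xi]$$
is a probability distribution on pure profiles. The analysis above applies equally to a learner that samples a pure profile from it. A truncated Riemann sum approximates it by a dyadic distribution, to within $1/T$ in $\ell_1$, in polynomial space. This adds at most 1 to the bound. □

### A.4 Proof of Theorem 3.5

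Two coordinates, say 1 and 2, are linearly independent on $L$. We may therefore prescribe these two payoffs and complete them linearly to a vector in $L$. Let $x,y$ be the probabilities that players 1 and 2 use their first actions. Define the game $\mathbf G_\theta$ by
$$u_1=x(y-\theta)+y,\qquad u_2=y(x-\theta).$$
The equilibria have $(x,y)=(1,1)$ for $\theta\le1$, $(0,0)$ for $\theta\ge0$, and $(\theta,\theta)$ for $\theta\in[0,1]$. Player 1 receives $2-\theta$, $0$ and $\theta$, respectively.

Let $\theta$ increase from $-1$ to $2$. Suppose that a number $\rho$ changes by less than $1/10$ per step and stays within $1/10$ of an equilibrium payoff. It starts at $2.9$ or more. While $\theta\le3/4$, no equilibrium payoff lies in $(3/4,5/4)$, so $\rho\ge1.15$. Afterwards none lies in $(0,3/4)$, so $\rho\ge0.65$. But the only equilibrium payoff at $\theta=2$ is 0. So no such $\rho$ exists, and in particular there is no continuous selection.

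Let $\tau=\lfloor T/2\rfloor$, and let $Z$ be a constant large enough to normalize the payoffs. The environment plays $\mathbf G_{-1}/Z$ for $\tau$ rounds, and then $(\mathbf G_2-\mathbf G_{-1})/Z$ for up to $\tau$ rounds. For $t\ge\tau$, the cumulative game is $(\tau/Z)\mathbf G_\theta$. For large $T$, the number $\rho=ZR_t/\tau$ must at some time be more than $1/10$ from every equilibrium payoff. From then on the environment plays the zero game. The final regret exceeds $\tau/(10Z)$, and the game has changed at most twice. □

## B Omitted Proofs of Section 4

### B.1 Proof of Proposition 4.1

**Lemma B.1.** *Let $P_0,P_1$ be polynomials that do not involve $s_i$, and let $P=r+\sum_b\psi_b(s_i)(P_b-r)$. Suppose that on the cube both $P_b$ take values in $[r,r+1]$ if Max owns $s_i$, and in $[r-1,r]$ if Min does. Then every element of $\operatorname{Crit}(P)$ belongs to $\operatorname{Crit}(P_0)\cup\operatorname{Crit}(P_1)$ or is within $\eta$ of $r$.*

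*Proof.* By symmetry, let Max own $s_i$, and consider a KKT point. If $s_i=b\in\{0,1\}$, then $P$ restricts to $P_b$, and the other coordinates form a KKT point of $P_b$. Otherwise $s_i$ is a stationary point of a convex function of $s_i$, and hence a minimizer. The value is then at most the value at $s_i=1/2$, which is at most $r+\eta$. It is also at least $r$. □

Since $\psi_0+\psi_1\le1$, each $Q_a$ takes values in $[0,1]$. By induction, $\operatorname{Crit}(Q_a)\subseteq[0,\eta]\cup[1-\eta,1]$. For $h\in[0,1]$, put $Q_a^h:=h+(1-h)Q_a$. Then
$$\operatorname{Crit}(Q_a^h)\subseteq[h,h+\eta]\cup[1-\eta,1].\tag{5}$$

Assume that the formula is true. The other case follows by replacing $\Phi$ and $\rho$ with $1-\Phi$ and $1-\rho$ and exchanging the owners, since the argument does not depend on who moves first.

Suppose, for a contradiction, that the follower never loses. Call an open interval *forbidden* if all its points are more than $\eta$ from $\operatorname{Crit}(\Phi)$. The follower cannot cross an interval of length at least $\eta$ while it remains forbidden.

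**The invariant.** After $k$ stages, the mover has a prefix $a$ of length $k$ from which Max wins the formula, a level $h\in[0,1/4]$, and an affine map $C$ on polynomials, such that:

- **(a)** The current polynomial is $C[Q_a^h]$, and $|\rho-h|\le2\eta$.
- **(b)** For every polynomial $P$ in $s_{k+1},\dots,s_n$ with values in $[0,1]$,
$$\operatorname{Crit}(C[P])\subseteq\operatorname{Crit}(P)\cup[0,h-\delta+\eta]\cup[1-\eta,1].$$

Initially $a$ is empty, $h=0$, and $C$ is the identity. Property (a) holds because the first number is wrong. The level will increase only at Min's variables, each time by at most $\delta$, so it never exceeds $n\delta/2=1/4$.

Consider stage $i=k+1$. The mover changes only the argument $P$ of $C$, and keeps its values in $[h,1]$. By (b), the interval $(h-\delta+2\eta,\,h-2\eta)$ is forbidden throughout. Thus $\rho\ge h-2\eta$ during the whole stage.

**Max owns $s_i$.** Choose $b$ so that Max wins from $ab$, and let $b'=1-b$. The first segment is
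$$P=h+\psi_b(s_i)(Q_{ab}^h-h)+\theta\,\psi_{b'}(s_i)(Q_{ab'}^h-h),$$
with $\theta$ decreasing from 1 to 0. By (1), it starts at $Q_a^h$. By Lemma B.1 and (5), every KKT value of $P$ is within $\eta$ of $h$, of $1$, or of the decreasing level $u:=h+\theta(1-h)$.

While $u\ge h+5\eta$, the interval $(h+2\eta,h+3\eta)$ is forbidden. Afterwards, $(h+7\eta,1-2\eta)$ is forbidden. So $\rho\le h+7\eta$ throughout. At the end $u=h$, which forces $|\rho-h|\le2\eta$.

Let $\ell_1(s)=s$ and $\ell_0(s)=1-s$. The second and third segments are
$$P=h+\psi(s_i)(Q_{ab}^h-h),$$
where $\psi$ moves linearly from $\psi_b$ to $\ell_b$, and then from $\ell_b$ to the constant 1. For each such $\psi$, whenever $0<\psi(s_i)<1$, moving $s_i$ toward $b$ is feasible and increases $\psi$ at a strictly positive rate.

Consider a KKT point with $P\ne h$. There $\psi(s_i)>0$ and $Q_{ab}^h>h$. Since Max owns $s_i$, we must have $\psi(s_i)=1$. Consequently,
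$$\operatorname{Crit}(P)\subseteq\{h\}\cup\operatorname{Crit}(Q_{ab}^h),$$
and the follower stays within $2\eta$ of $h$. The stage ends at $P=Q_{ab}^h$. The invariant holds with prefix $ab$ and the same $h$ and $C$.

**Min owns $s_i$.** Now Max wins from both $a0$ and $a1$. The first segment is
$$P=1+\psi_0(s_i)(Q_{a0}^h-1)+\psi_1(s_i)(Q_{a1}^u-1),$$
with $u$ increasing from $h$ to $h+\delta$. By (1), it starts at $Q_a^h$. Every KKT value of $P$ is within $\eta$ of $h$, $u$ or $1$. The interval $(h+\delta+2\eta,1-2\eta)$ is therefore forbidden, and the follower ends within $2\eta$ of either $h+\delta$ or $h$.

If it ends near $h+\delta$, the stage is over. Take the prefix $a1$, the level $h+\delta$, and
$$C'[P']:=C\big[1+\psi_0(s_i)(Q_{a0}^h-1)+\psi_1(s_i)(P'-1)\big].$$
By Lemma B.1, (5) and (b), the KKT values of $C'[P']$ outside $\operatorname{Crit}(P')$ lie in $[0,h+\eta]\cup[1-\eta,1]$. This is (b) at the new level.

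If it ends near $h$, the mover uses a second segment to raise $u$ to 1. The interval $(h+2\eta,h+\delta-2\eta)$ remains forbidden, so the follower stays within $2\eta$ of $h$. Take the prefix $a0$, the level $h$, and
$$C'[P']:=C\big[1+\psi_0(s_i)(P'-1)\big].$$
Lemma B.1 again gives (b).

**The contradiction.** After $n$ stages, $\varphi(a)=1$, so $Q_a^h\equiv1$. By (a) and (b), the follower is at distance at least $\delta-3\eta>\eta$ from every KKT value. It has lost within $3n$ segments.

**Descriptions.** Let $\bar\psi:=\psi_0+\psi_1$. For a prefix $a$ of length $k$, expanding (1) gives
$$Q_a=\sum_{j>k}r_j\big(1-\bar\psi(s_j)\big)\prod_{k<i<j}\bar\psi(s_i)+\prod_{i>k}\bar\psi(s_i)-\sum_{b:\,\varphi(ab)=0}\ \prod_{i>k}\psi_{b_i}(s_i).$$
In the last sum, each of the at most $n$ disjoint subcubes contributes at most one product of factors $\psi_0,\psi_1,\bar\psi$. So $Q_a$ has an explicit description of length $2n+1$.

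Each stage for Min leaves at most one old branch in $C$. Every segment endpoint is therefore a sum of at most $n/2+5$ expressions $W\cdot(c+c'Q_{a'})$. Here $|c|,|c'|\le1$, and $W$ is a product of factors in distinct variables that precede those of $Q_{a'}$. The total length is at most $(n/2+5)(2n+2)\le10n^2$. □

### B.2 Proof of Proposition 4.2

**Variables.** Let $\ell:=n/2$. The first maximizer has actions $(i,b)$ for odd $i$ and $b\in\{0,1\}$. The first minimizer has actions $(i,b)$ for even $i$. Write $p_{i,b}$ for their probabilities, and put
$$\mu_i:=\ell\,(p_{i,0}+p_{i,1}),\qquad s_i:=\ell\,p_{i,1}/\mu_i\quad(\text{when }\mu_i>0).$$

**Gates.** We evaluate each of the $2M$ products one factor at a time, starting from the constant 1. To multiply a running product $g$ by a factor in $s_i$, set $g^0_0=g^1_0=g$ and use the $2D+1$ gates
$$g^0_j=(1-s_i)g^0_{j-1},\qquad g^1_j=s_ig^1_{j-1}\quad(1\le j\le D),\qquad g'=\alpha g^0_D+\beta g^1_D+\gamma g+\kappa g^1_1.$$
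There are $m:=2Mn(2D+1)$ gates in total. Their correct outputs form a vector $\boldsymbol g^*(s)\in[0,1]^m$.

The second minimizer has actions $0,1,\dots,m$, with probabilities $q_0,\dots,q_m$. It proposes the output $g_k:=4mq_k-1$ for gate $k$. Every $\boldsymbol g\in[0,1]^m$ corresponds to a fully mixed strategy.

Let $e_k$ be the left side minus the right side of gate $k$, evaluated at the proposed outputs. Let $i(k)$ be the variable of the factor to which gate $k$ belongs. Let $\operatorname{out}(\boldsymbol g)$ be the sum of the final outputs of the products, weighted by the $c_j$.

The second maximizer has actions $(k,\pm)$ for $1\le k\le m$. Let $\lambda_k$ be the probability of $(k,+)$ minus that of $(k,-)$.

**Payoff.** Define
$$f:=\underbrace{\operatorname{out}(\boldsymbol g)+5m\sum_{k=1}^m\lambda_k\,\mu_{i(k)}e_k}_{f_0}+K\sum_{j=1}^\ell(\mu_{2j-1}-1)(\mu_{2j}-1).$$
Each $e_k$ is affine in $s_{i(k)}$, so multiplying by $\mu_{i(k)}$ clears the denominator. Hence $f$ is affine in each player's strategy and defines a 2 vs. 2 game. It is also affine in the description.

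Fix $B=\mathsf{poly}(n)$ such that $|f_0|\le B$ for all descriptions and profiles, and set $K:=4B$. Fix an integer $Z=\mathsf{poly}(n)$ such that $|f|\le Z/2$ always, and let $\mathbf G:=f/Z$. Duplicate actions until every player has $N:=2m$, which does not change the equilibrium payoffs.

Now consider a Nash equilibrium.

**Step 1: every $\mu_i$ is at least $1/2$.** The vectors $\boldsymbol a=(\mu_{2j-1}-1)_j$ and $\boldsymbol b=(\mu_{2j}-1)_j$ each sum to zero. Pure deviations by the first maximizer and the first minimizer give
$$K\ell\max_jb_j-B\le f\le K\ell\min_ja_j+B.$$
Since $\max_jb_j\ge0\ge\min_ja_j$, we get $\max_jb_j\le1/(2\ell)$ and $\min_ja_j\ge-1/(2\ell)$. Also $\min_jb_j\ge-\ell\max_jb_j\ge-1/2$.

**Step 2: every gate is correct.** Let $\nu:=\max_k|\mu_{i(k)}e_k|$. The second maximizer best responds, so the penalty term in $f_0$ equals $5m\nu$.

By Step 1, $|e_k|\le2\nu$. The gates for a factor $\pi$ therefore satisfy $|g'-\pi(s_i)g|\le(2D+2)\cdot2\nu$, which is at most $4\nu$ per gate. Factors take values in $[0,1]$, so later factors do not amplify these errors. Thus
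$$|\operatorname{out}(\boldsymbol g)-\operatorname{out}(\boldsymbol g^*(s))|\le4m\nu.$$
Deviating to $\boldsymbol g^*(s)$ would lower $f$ by at least $m\nu$. Hence $\nu=0$ and $\boldsymbol g=\boldsymbol g^*(s)$.

**Step 3: the payoff is $\Phi(s)$.** The first maximizer can set all of its $\mu_i$ to 1 while keeping $s$ fixed. So can the first minimizer. Either deviation yields exactly $\Phi(s)$. Neither is profitable, so $f=\Phi(s)$.

**Step 4: $s$ is a KKT point.** Fix the $\mu_i$ and $\lambda_k$, and regard $f$ as a function of $(s,\boldsymbol g)$. The second minimizer is fully mixed, so $\nabla_{\boldsymbol g}f=0$ at the equilibrium. Moreover, $f(s',\boldsymbol g^*(s'))-\Phi(s')$ does not depend on $s'$. The chain rule gives $\partial_{s_i}f=\partial_i\Phi(s)$.

The owner of $s_i$ can move it anywhere in $[0,1]$ by shifting probability between $(i,0)$ and $(i,1)$. The equilibrium conditions therefore imply the KKT conditions, and $f\in\operatorname{Crit}(\Phi)$. □

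### B.3 Proof of Theorem 4.3 and Corollary 4.4

**From polynomials to paths of games.** Split a description of length $2M$ into two halves. One half describes the current polynomial, and the other has all its $c_j$ equal to zero. To move from $\Phi$ to $\Phi'$, first move the factors of the idle half linearly to those of $\Phi'$. This leaves the polynomial unchanged. Then linearly scale the old $c_j$ down to zero and the new ones up from zero.

By Proposition 4.2, the mover's strategy becomes an adaptively chosen polygonal path of games $\mathbf G_0,\mathbf G_1,\dots$ with at most $6n$ segments. All entries are rational with polynomially many bits. The game $\mathbf G_0$ represents $Q$ and is computable in polynomial time. Steps in which the polynomial does not change do not affect the proof of Proposition 4.1.

Choose the constant $c$ so that $N^c\ge42nZ/\eta$ for all $n$.

**1 implies 3.** Let $\tau:=\lfloor T/(6n+1)\rfloor$. Then $\tau\ge T/(14n)$ and $Z/\tau<\eta$. To decide the formula, run the learner for $\tau$ rounds on the constant game $\mathbf G_0$. Accept if and only if $ZR_\tau/\tau\ge1/2$.

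To bound the error probability, extend these rounds to the following environment. If the decision is correct, it plays the zero game afterwards. Otherwise it follows the mover's strategy, traversing segment $j$ by playing $\mathbf G_j-\mathbf G_{j-1}\in[-1,1]^d$ for $\tau$ rounds. Then $\mathbf F_t/\tau$ is the current game on the path. The number $\rho_t:=ZR_t/\tau$ changes by less than $\eta$ per round and serves as the follower.

By Proposition 4.1, there is a round $t\le(6n+1)\tau\le T$ with $\operatorname{dist}(\rho_t,\operatorname{Crit}(\Phi))>\eta$. After the first such round, the environment plays the zero game. Proposition 4.2 gives
$$\text{NE-Reg}_{[T]}>\frac{\eta\tau}Z\ge\frac{\eta T}{14nZ}\ge3N^{-c}T.$$

The game changes at most $6n+1$ times, so $V_T\le4(6n+1)\le N$ and the learner's guarantee applies. By Markov's inequality, the decision is wrong with probability at most $1/3$. Hence $\mathsf{PSPACE}\subseteq\mathsf{BPP}$.

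**3 implies 2.** If $\mathsf{BPP}=\mathsf{PSPACE}$, the distributions used by the polynomial-space learner of Theorem 3.3 can be computed in randomized polynomial time, with total failure probability at most $1/T$. Since $d=N^4$, the expected regret is $O(N(\log 2N)^{1/4}\sqrt T)$. This is at most $N^{-c}T$ for a sufficiently large polynomial $T$.

**2 implies 1** is immediate, which completes the proof of Theorem 4.3. □

*Proof of Corollary 4.4.* Consider the follower that announces $Zv_N(\mathbf G)$ at the game $\mathbf G$. By Proposition 4.2, its number always lies in $\operatorname{Crit}(\Phi)$. By Lemma 3.2, the number changes by less than $\eta$ per step when the steps are small enough. This follower never loses, so its first number is not wrong. Hence
$$Zv_N(\mathbf G_0)\in\begin{cases}[1-\eta,1]&\text{if the formula is true},\\ [0,\eta]&\text{if it is false}.\end{cases}$$
Since $3ZN^{-c}\le\eta$, any estimate of $v_N(\mathbf G_0)$ to within $3N^{-c}$ decides the formula. This proves the first claim.

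For the second, run the learner on the constant sequence $\mathbf G_0$. By Markov's inequality, $R_T/T$ is such an estimate with probability at least $2/3$. □
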